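# The Cost of Finding Cyclic Equilibria in Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Although value iteration need not converge in general-sum Markov games, its output eventually contains an ε-correlated cyclic equilibrium. Zinkevich, Greenwald, and Littman asked how many iterations this takes and how long the cycle is. For $n\ge2$ players, $|S|\ge2$ states, and any discount factor, we prove that the worst-case answer to both questions is $\Theta(\epsilon^{-n(|S|-1)})$ as $\epsilon\to0$. Starting from zero values, one game with real rewards attains this bound for every ε and every equilibrium-selection rule. The proof rests on a theorem that makes value iteration follow prescribed piecewise affine dynamics. The same theorem shows that convergence is undecidable with two players and two states. In turn-taking games, the two questions have different answers. In each such game, with deterministic tie-breaking, a cycle of length $\epsilon^{-o(1)}$ eventually appears. Yet a fixed two-player turn-taking game can require $\epsilon^{-(2|S|-O(1))}$ iterations before any ε-equilibrium cycle appears.

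## 1 Introduction

In Markov decision processes and zero-sum Markov games, value iteration reaches accuracy ε in $O(\log(1/\epsilon))$ iterations, regardless of the number of states (Shapley, 1953). Its general-sum versions back up an equilibrium of the Q values at each state (Hu & Wellman, 1998; Greenwald & Hall, 2003), and they can fail to converge (Kearns et al., 2000).

Zinkevich et al. (2005) showed how to use the output anyway. When the values nearly repeat, the intervening policies, played in reverse order, form an approximate *cyclic equilibrium*. Values are bounded, so a near repetition must occur, and in experiments short cycles almost always appeared. They left two questions open: the number of iterations needed, and the length of the resulting cycle.

Later work showed that *stationary* equilibria are PPAD-hard to compute (Daskalakis et al., 2023; Jin et al., 2023), and studied approximate cycles in general dynamical systems (Papadimitriou & Vishnoi, 2016). For the two questions themselves, the only bound we know of is the upper bound $O(\epsilon^{-n|S|})$ implicit in the boundedness argument.

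Our main result answers both questions: the worst-case exponent is exactly $n(|S|-1)$. The lower bound holds in a single game for every selection rule. It concerns the players' actual incentives to deviate, so a better stopping test cannot avoid it. It follows from a universality result (Section 2), by which discounting does not prevent the differences between state values from following prescribed piecewise affine dynamics. For exact cycles, there is no computable bound at all (Section 3).

We then consider turn-taking games (Section 4). Here the backup is a piecewise contraction, and such maps are typically asymptotically periodic (Gaivão & Pires, 2024), so one might expect much better behavior. For cycle length this is correct, with no genericity assumption. For the number of iterations it is false: with two players, the worst-case exponent drops by at most an additive constant.

## 2 A Universality Result for Value Iteration

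In this section, we define the two quantities of interest and state our main tool. All proofs are in the appendices.

### 2.1 Preliminary Definitions

A **Markov game** has a finite set of states $S$, players $N=\{1,\dots,n\}$, finite action sets $A_{i,s}$, transition probabilities $P$, rewards $R$, and a discount factor $\gamma\in(0,1)$. It is **turn-taking** if at most one player has a choice in each state, and **normalized** if all rewards lie in $[0,1]$. A **stationary policy** $\pi$ gives a distribution $\pi(s)$ over joint actions in each state. For a value function $V:S\to\mathbf R^n$, let

$$Q^V(s,a)=R(s,a)+\gamma\sum_{s'}P(s,a)(s')V(s'),\qquad (E_\pi V)(s)=\sum_a\pi(s)(a)\,Q^V(s,a).$$

The largest gain available from disobeying $\pi$ for one step is

$$\mathrm{err}(\pi,V)=\max_{s,\ i,\ f:A_{i,s}\to A_{i,s}}\ \sum_a\pi(s)(a)\left[Q_i^V(s,f(a_i),a_{-i})-Q_i^V(s,a)\right].$$

It is zero exactly when each $\pi(s)$ is a correlated equilibrium of $Q^V(s,\cdot)$.

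**Definition 1** *A **run** of value iteration is a sequence with $V^0=0$, $\mathrm{err}(\pi^t,V^{t-1})=0$, and $V^t=E_{\pi^t}V^{t-1}$.*

This covers every rule for selecting Nash or correlated equilibria, including rules with memory.

**Definition 2** *The **block** $(t,k)$ of a run is the cyclic policy that plays $\pi^{t+k},\dots,\pi^{t+1}$ and repeats. Its values are the unique solution of*

$$W^v=E_{\pi^v}W^{v-1}\quad(t<v\le t+k),\qquad W^t=W^{t+k}.$$

*Its **error** is $\max_v\mathrm{err}(\pi^v,W^{v-1})$. It is an **ε-correlated cyclic equilibrium** if its error is at most ε.*

The error of any other cyclic policy is defined in the same way. The GetCycle algorithm of Zinkevich et al. always returns a block. Their two questions concern the quantities

$$\mathrm{Iter}(\epsilon)=\min(t+k),\qquad \mathrm{Len}(\epsilon)=\min k,$$

where both minima range over blocks of error at most ε. Clearly $\mathrm{Len}(\epsilon)\le\mathrm{Iter}(\epsilon)$.

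Fix a state $s_0$. The **relative values** $x(V)\in\mathbf R^d$ are

$$x(V)_{(i,s)}=V_i(s)-V_i(s_0)\quad(s\ne s_0),\qquad d=n(|S|-1).$$

Player $i$ **owns** coordinate $(i,s)$. We write $x^t=x(V^t)$ and use the maximum norm throughout.

### 2.2 Prescribing the Backup

A **wall** is a pair $w=(k,\tau)$, where $k$ is a coordinate and $\tau\in(-1,1)$. Given finitely many walls, a point $x\in(-1,1)^d$ is **regular** if $x_k\ne\tau$ for each of them. The signs of the numbers $x_k-\tau$ then form a vector $\sigma(x)$. A **grid map** is a map on regular points of the form

$$F(x)=G^{\sigma(x)}x+g^{\sigma(x)},$$

with arbitrary matrices $G^\sigma$ and vectors $g^\sigma$. It is **separable** if $G^\sigma_{jk}=0$ whenever $j$ and $k$ have different owners. A separable map can still couple the players through $\sigma(x)$.

**Theorem 1** *Let $n\ge2$, $|S|\ge2$, and $\gamma\in(0,1)$. Let $F$ be a grid map, separable if $n=2$. There are a Markov game with these parameters and a constant $\kappa>0$ such that, whenever $x(V)$ is regular and $\mathrm{err}(\pi,V)=0$, every value function $W$ satisfies*

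$$x(E_\pi W)=F(x(V)),\tag{1}$$

$$\mathrm{err}(\pi,W)\ge\kappa\,\|x(W)-x(V)\|.\tag{2}$$

*If $F$ and γ are rational, the game is rational and can be computed from them.*

Taking $W=V$ shows that every run obeys $x^t=F(x^{t-1})$ as long as the orbit stays regular. Inequality (2) says that a player can exploit any mismatch created by closing the orbit into a cycle. The construction adds actions but no states or players, which is why it yields an exact exponent.

Results in a similar spirit are known for optimal growth paths (Boldrin & Montrucchio, 1986) and replicator dynamics (Andrade et al., 2023). Our proof uses matching pennies to copy a number, as in Daskalakis et al. (2009).

## 3 Iterations and Cycle Length in General-Sum Markov Games

### 3.1 Approximate Equilibria

Only relative values affect incentives, which improves the boundedness argument.

**Theorem 2** *Every run in a normalized game satisfies*

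$$\mathrm{Len}(\epsilon)\le\mathrm{Iter}(\epsilon)\le\left\lceil\frac{4}{(1-\gamma)^2\epsilon}\right\rceil^{n(|S|-1)}.$$

The main theorem states that this exponent cannot be lowered.

**Theorem 3** *For every $n\ge2$, $|S|\ge2$, and $\gamma\in(0,1)$, there are a normalized game and a constant $c>0$ such that, for every run and every $\epsilon>0$,*

$$\mathrm{Iter}(\epsilon)\ge\mathrm{Len}(\epsilon)\ge c\,\epsilon^{-n(|S|-1)}.$$

*Moreover, if $T<c\,\epsilon^{-n(|S|-1)}$, no cyclic policy assembled from $\pi^1,\dots,\pi^T$, in any order and with any repetitions, has error at most ε.*

The game has irrational rewards. Its number of actions depends on $n$ and $|S|$, exponentially, but not on ε.

### 3.2 Exact Equilibria

Zinkevich et al. proved that utilitarian value iteration finds an exact cyclic equilibrium in their NoSDE games, which have two players and two states. Allowing simultaneous moves, more actions, and random transitions changes this completely.

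**Theorem 4** *Fix a rational $\gamma\in(0,1)$, and consider rational games with two players and two states.*

1. *No algorithm distinguishes the following cases.*
   - *In every run, the values converge and the policies are eventually exact stationary equilibria.*
   - *In no run do the values approach a periodic sequence, and no block has error zero.*
2. *Among the games in which every run has a block of error zero, $\mathrm{Len}(0)$ is not bounded by any computable function of the description length.*

## 4 Turn-taking Games

In a turn-taking game, the player in control of each state simply maximizes her Q value. If ties are broken deterministically, a run uses only finitely many distinct policies.

### 4.1 A Positive Result for Cycle Length

**Theorem 5** *Consider a run that uses finitely many distinct policies, such as a run in a turn-taking game with deterministic tie-breaking. For every $\delta>0$, $\mathrm{Len}(\epsilon)\le\epsilon^{-\delta}$ for all sufficiently small ε.*

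The closest earlier result is due to Bressaud and Quas (2007), who approximate any subshift by short periodic orbits. Here the repeated word must also be a contiguous piece of the run. We obtain this by a direct count.

### 4.2 Negative Results

The short cycles of Theorem 5 can appear very late.

**Theorem 6** *Let $n\ge2$, $|S|\ge n+10$, $\gamma\in(0,1)$, and $0<D'<n(|S|-n-8)$. There are a normalized turn-taking game with these parameters and a constant $c>0$ such that the run is unique and deterministic, and $\mathrm{Iter}(\epsilon)\ge c\,\epsilon^{-D'}$ for every $\epsilon>0$.*

For two players, the worst-case exponent therefore lies between $2|S|-20$ and $2|S|-2$.

The games in Theorems 3 and 6 rely on precisely chosen real rewards. At a fixed accuracy, exponential growth in $|S|$ needs no such precision.

**Theorem 7** *For every $\gamma\in(0,1)$ there are $\epsilon,\eta,C>0$ with the following property. For every $m$, there is a normalized two-player turn-taking game with deterministic transitions, at most $Cm$ states, and at most two actions per state, such that even if each reward is changed by up to η:*

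1. *the run is unique and deterministic, and*
2. *every deterministic cyclic policy of error at most ε has length at least $2^m$.*

With Theorem 2, this shows that for these constants the worst-case values of Iter and Len in this class are both $2^{\Theta(|S|)}$.

## 5 Conclusion

In the worst case, value iteration finds a cyclic equilibrium no sooner than the pigeonhole principle on relative values forces it to, whichever equilibria it selects. Taking turns makes the shortest cycle subpolynomial in $1/\epsilon$ for each fixed game, but barely improves the worst-case number of iterations.

These lower bounds are compatible with the short cycles observed in small random games. Three questions remain open: the behavior of large random games, the exact exponent in Theorem 6, and whether Theorem 5 can be improved to a polylogarithmic bound.

## A Proof of Theorem 1

Let $o(k)$ be the owner of coordinate $k$, and write $x=x(V)$.

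**Actions.** An action is a list of bits in $\{-1,1\}$. The same bits are used in every state.

- For each wall $w=(k,\tau)$, every player $p$ has a bit $\sigma^p_w$. It is a *report* if $p=o(k)$ and an *echo* otherwise.
- For each coordinate $k$ and player $q\ne o(k)$, player $o(k)$ has a bit $b_{k,q}$ and player $q$ has a bit $c_{k,q}$.

**Transitions.** Call the reports and the bits $b_{k,q}$ *probes*. Let $M$ be their number and set $\kappa=\gamma/(2M)$. A probe is drawn uniformly at random. If its coordinate is $(i,s)$, the next state is $s$ when the probe equals $1$, and $s_0$ otherwise. Thus a probe $z$ with coordinate $k$ adds $\kappa zx_k$, plus a constant, to the Q value of the player who sets it.

**Rewards.** Each bit pays a *base reward* to the player who sets it.

| Bit | Base reward | Total contribution to that player's Q value |
|---|---|---|
| report $\sigma_w^{o(k)}$ | $-\kappa\tau\sigma_w^{o(k)}$ | $\kappa\sigma_w^{o(k)}(x_k-\tau)$ |
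| echo $\sigma_w^p$ | $\kappa\sigma_w^p\sigma_w^{o(k)}$ | $\kappa\sigma_w^p\sigma_w^{o(k)}$ |
| $b_{k,q}$ | $-\kappa b_{k,q}c_{k,q}$ | $\kappa b_{k,q}(x_k-c_{k,q})$ |
| $c_{k,q}$ | $\kappa b_{k,q}c_{k,q}$ | $\kappa b_{k,q}c_{k,q}$ |

In a state $s\ne s_0$, player $p$ also receives the *bonus*

$$g_j^{\sigma'}+\sum_kG^{\sigma'}_{jk}\,c_{k,q(p,k)},\qquad j=(p,s).$$

Here $\sigma'$ is the vector of wall bits of some fixed player other than $p$, and $q(p,k)$ is a player outside $\{p,o(k)\}$. Such a player exists unless $n=2$ and $o(k)\ne p$. In that case the coefficient is zero and the term is omitted.

No player's bonus depends on her own action. Hence each of her bits affects her Q value only through its entry in the last column.

**Equilibria.** Fix a state and take expectations under $\pi(s)$. A player may replace one bit by a constant and obey the rest of her recommendation, so no such change is profitable.

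Since $x$ is regular, every report equals $\mathrm{sign}(x_k-\tau)$ almost surely. Then so does every echo. For $b=b_{k,q}$ and $c=c_{k,q}$, we obtain

$$\mathbf E[b(x_k-c)]\ge|x_k-\mathbf Ec|,\qquad \mathbf E[bc]\ge|\mathbf Eb|.$$

Adding these gives $x_k\mathbf Eb\ge|x_k-\mathbf Ec|+|\mathbf Eb|$. Because $|x_k|<1$, it follows that $\mathbf Eb=0$ and $\mathbf Ec=x_k$. The two inequalities then give $\mathbf E[bc]=0$.

Consequently, the expected base rewards and the distribution of the next state are the same in every state. For any $W$, they cancel from the relative values of $E_\pi W$. What remains is the expected bonus $F(x)$, which proves (1).

Finally, let $x'=x(W)$. Against $W$, the bit $b$ contributes $\kappa\mathbf E[b(x'_k-c)]=0$. Replacing it by the better constant contributes $\kappa|x_k'-x_k|$. This proves (2). ∎

## B Proofs of Theorems 2 and 3

Define $\mathrm{sp}(U)=\max_i(\max_sU_i(s)-\min_sU_i(s))$. Two averages of $U_i$ differ by at most $\mathrm{sp}(U)$, which gives the following.

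**Fact 1** *Both $\mathrm{sp}(E_\pi V-E_\pi W)$ and $|\mathrm{err}(\pi,V)-\mathrm{err}(\pi,W)|$ are at most $\gamma\,\mathrm{sp}(V-W)$. Also, $\mathrm{sp}(V-W)\le2\|x(V)-x(W)\|$.*

**Proof (of Theorem 2):** Set $\delta=(1-\gamma)\epsilon/2$, and let $K$ be the stated bound. All relative values lie in a cube of side $2/(1-\gamma)$, which is covered by $K$ cubes of side δ. Hence $\|x^{t+k}-x^t\|\le\delta$ for some $0\le t<t+k\le K$. The values of this block satisfy

$$\mathrm{sp}(W^t-V^t)\le\mathrm{sp}(W^{t+k}-V^{t+k})+2\delta\le\gamma^k\,\mathrm{sp}(W^t-V^t)+2\delta.$$

So $\mathrm{sp}(W^t-V^t)\le\epsilon$. By Fact 1, the same bound holds at every stage, and the error is at most ε. ∎

Let $\langle y\rangle$ be the distance from $y$ to the nearest integer.

**Fact 2** (Perron, 1921; see Schmidt, 1980, Chapter II) *If $1,\theta_1,\dots,\theta_D$ is a basis of a real number field, there is $c_0\in(0,1)$ such that $\max_j\langle k\theta_j\rangle\ge c_0k^{-1/D}$ for all integers $k\ge1$.*

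We use $\theta_j=2^{j/(D+1)}-1\in(0,1)$.

A positive affine change of all rewards preserves the policies of every run and multiplies all errors by a constant. We may therefore ignore normalization in Theorems 3 and 6.

**Proof (of Theorem 3):** Take $D=d$ and apply Theorem 1 to the separable map

$$F(x)_j=\begin{cases}x_j+\theta_j&\text{if }x_j<\tfrac12-\theta_j,\\ x_j+\theta_j-1&\text{if }x_j>\tfrac12-\theta_j.\end{cases}$$

By induction, $x_j^t$ is the representative of $t\theta_j$ modulo 1 in $(-\frac12,\frac12)$. The orbit never meets a wall, because each $\theta_j$ is irrational.

Consider any cyclic policy assembled from the run. Let $\pi^u$ be its member of least index, and let $\pi^v$, with $v\ge u$, be the policy played next. By (1), the continuation after $\pi^u$ has relative values $x^v$. By (2) and Fact 2, the error is at least

$$\kappa\|x^v-x^{u-1}\|\ge\kappa c_0(v-u+1)^{-1/d}.$$

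For a block of length $k$, we have $v-u+1=k$. For a policy assembled from the first $T$ iterations, $v-u+1\le T$. Both claims follow with $c=(\kappa c_0)^d$. ∎

## C Proof of Theorem 4

We use the standard encoding of machines by planar piecewise affine maps (Moore, 1990; Koiran et al., 1994).

Two-counter machines simulate Turing machines (Minsky, 1967). Given a Turing machine $\mathcal M$, we can therefore construct a two-counter machine that starts at instruction 0 with empty counters and does the following for $\ell=1,2,\dots$. It passes a marked instruction once, then simulates $\ell$ steps of $\mathcal M$, halting if $\mathcal M$ halts.

Let the instructions be $0,\dots,m-1$. Encode instruction $q$ with counters $u,v$ as

$$x_1=\frac{2q+1-2^{-u}}{2m},\qquad x_2=\frac{1-2^{-v}}2.$$

The initial configuration is $x=0$. Place walls at $x_1=(2q+\frac14)/(2m)$ and $x_1=(2q+\frac32)/(2m)$ for each $q$, and at $x_2=\frac18$.

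Every code is regular, and its sign vector determines $q$ and which counters are zero. Given this information, one step of the machine changes each coordinate by a rational affine function of itself. Let the halting instruction fix $x$, and apply Theorem 1.

If $\mathcal M$ halts, $x^t$ is eventually constant. By (1) and Fact 1, all late policies are then exact stationary equilibria. The expectations computed in Appendix A also give $V^t(s_0)=\gamma V^{t-1}(s_0)+\text{const}$ for large $t$, so the values converge.

If $\mathcal M$ does not halt, the marked instruction recurs with unbounded gaps. The sequence of instructions is thus not eventually periodic. Codes of different instructions are at least $1/(2m)$ apart, so $x^t$ does not approach a periodic sequence. In particular it never repeats, and (1) and (2) show that every block has positive error. Part 1 follows from the undecidability of halting.

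For part 2, let the halting instruction send $x$ to 0. If $\mathcal M$ halts, the orbit is periodic, and its least period exceeds the halting time. By (1), (2), and Fact 1, block $(t,k)$ has error zero exactly when $x^{t+k}=x^t$. A computable bound on $\mathrm{Len}(0)$ would therefore give a computable bound on halting times. ∎

## D Proof of Theorem 5

We may assume that the game is normalized. Regard $\pi^1\pi^2\cdots$ as a word over a finite alphabet, and let $p(L)$ count the distinct subwords of length $L$. Since $p$ is submultiplicative, $p(L)^{1/L}$ converges to its infimum $\rho\ge1$. Set

$$K=\lfloor p(L)^2\rho^{-2L}\rfloor+1=e^{o(L)}.$$

We claim that some subword $u_1v_1\cdots u_Kv_K$, with all pieces of length $L$, has indices $a<b$ for which $u_bv_a$ is also a subword.

Suppose not. Let $U(v)$ be the set of words $u$ of length $L$ such that $uv$ is a subword. Once $v_1,\dots,v_K$ are fixed, each $u_b$ must lie in

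$$U(v_b)\setminus\bigcup_{a<b}U(v_a).$$

These $K$ sets are disjoint and have total size at most $p(L)$. The product of their sizes is therefore at most $(p(L)/K)^K$. Hence

$$\rho^{2LK}\le p(2LK)\le p(L)^K\,(p(L)/K)^K,$$

which contradicts the choice of $K$.

Now take the block $v_au_{a+1}\cdots u_b$. Its length is between $2L$ and $2LK$. In its periodic repetition, any $L+1$ consecutive letters lie inside the block or inside $u_bv_a$. They therefore occur in the run, say as $\pi^{t-L},\dots,\pi^t$.

At the stage that plays the last of these letters, the continuation value is $E_{\pi^{t-1}}\cdots E_{\pi^{t-L}}W$ for some $W$ with entries in $[0,1/(1-\gamma)]$. The value $V^{t-1}$ has the same form. By Fact 1, the error at this stage is at most $2\gamma^{L+1}/(1-\gamma)$.

Choosing $L=\Theta(\log(1/\epsilon))$ makes the error at most ε at every stage, and the length is at most $2LK=\epsilon^{-o(1)}$. ∎

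## E Proof of Theorem 6

We first show that a turn-taking game can execute an arbitrary infinite program. We then write a program with two parts: a clock that rules out short blocks, and a queue that rules out long ones. Throughout, λ is a power of $1/2$ with $\lambda\le\gamma/4$.

### E.1 Executing a Program

A **machine** has finitely many registers, instructions, and tests.

- Each register $\rho$ holds a vector $y_\rho\in\mathbf R^n$, with one entry per player.
- Instruction $a$ performs $y_\rho\leftarrow r^a_\rho+\sum_{\rho'}\mu^a_{\rho\rho'}y_{\rho'}$ on all registers at once. The scalars $\mu^a_{\rho\rho'}$ are nonnegative, with row sums at most $\gamma/2$.
- A test is an affine function of one player's entries.

Fix initial contents $y^0$ and any sequence of instructions $a_1,a_2,\dots$, producing contents $y^1,y^2,\dots$. Given $(t,k)$, let $\hat y^t,\dots,\hat y^{t+k}=\hat y^t$ be the unique periodic trajectory under $a_{t+1},\dots,a_{t+k}$.

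**Lemma 1** *For a machine with $J$ registers, there are a turn-taking game with $J+n+5$ states and a constant $\kappa>0$ with the following properties. The run is unique and deterministic. If block $(t,k)$ has error at most ε, then for every test $g$ and every $t\le v<t+k$,*

$$g(y^v)\ge0\quad\Longrightarrow\quad g(\hat y^v)\ge-\epsilon/\kappa.$$

**Proof:** We may choose the initial value function $V^0$ freely. Indeed, replace $R(s,a)$ by $Q^{V^0}(s,a)-V^0(s)$, as in reward shaping (Ng et al., 1999). Runs from $V^0$ become runs from zero with the same policies, and all block errors are unchanged.

*Storing the program.* We store the program in the ratio of two shrinking numbers, a device related to that of Kruglikov and Rypdal (2006). Number the instructions $1,\dots,K-2$. Add two registers that hold $\xi$ and $-u$ for every player, with $u^0>0$ and $\xi^0=u^0\sum_{t\ge1}a_tK^{-t}$. Extend instruction $a$ by

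$$u\leftarrow\lambda u/K,\qquad \xi\leftarrow\lambda\xi+(\lambda a/K)(-u).$$

After $t$ steps, $\xi/u$ has base-$K$ expansion $0.a_{t+1}a_{t+2}\cdots$. Choose $u^0$ outside a countable set so that $g(y^t)+u^t\ne0$ for all $g$ and $t$.

The game has a *data state* for each of the $J+2$ registers, and a reference data state $o$ for which $r$ and μ are zero. It also has a signal state $z$, one test state per player, and an absorbing sink. Unassigned probability goes to the sink, and unassigned rewards are zero. Let Λ be a large constant.

*Data states.* Player 1 chooses an instruction $a$. From state ρ, play moves to each register state $\rho'$ with probability $\mu^a_{\rho\rho'}/\gamma$. It moves to $o$ with the probability that brings this total to $1/2$, and to $z$ with probability $a/(2K)$. The reward vector is $r^a_\rho$, and Player 1 additionally pays $\Lambda\gamma a^2/(4K)$.

If all data states choose the same instruction, the differences $V(\rho)-V(o)$ change exactly as that instruction prescribes.

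*Signal state.* Player 2 chooses $e\in\{0,\dots,K^2-1\}$, and Player 1 receives $\Lambda\cdot(e\bmod K)$. Put $\nu=(1-\gamma)/(8K^3)$. Play moves to the ξ register with probability $\nu e$ and to the $-u$ register with probability $\nu e(e+1)/(2K^2)$. It moves to $o$ with the probability that brings this total to $2\nu K^2$.

Player 2's gain from raising $e-1$ to $e$ is $\gamma\nu(\xi-eu/K^2)$. Her unique best action is therefore $\lfloor K^2\xi/u\rfloor$.

*Test states.* Player $i$ switches each of her tests on or off. With all tests off, the next state is a uniformly random data state. Write $g(y)+u=g_0+\sum_\rho g_\rho y_{\rho,i}$. Switching $g$ on pays her $\kappa g_0$ and transfers probability $\kappa g_\rho/\gamma$ from $o$ to each ρ. For small κ, all probabilities remain valid. The gain from switching $g$ on is $\kappa(g(y)+u)$.

*The run.* Initialize the register states with their contents, set $V_1^0(z)=\Lambda a_1$, and set all other values to zero. We show by induction that the differences $V^t(\rho)-V^t(o)$ are the intended contents and that

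$$|V_1^t(z)-\Lambda a_{t+1}|\le\Lambda/4.\tag{3}$$

At a data state, Player 1's Q value for $a$ is

$$-\frac{\Lambda\gamma}{4K}\left(a-\frac{V_1^t(z)}{\Lambda}\right)^2,$$

plus a term independent of $a$, plus a term bounded independently of Λ and $t$. By (3), the displayed term favors $a_{t+1}$ by at least $\Lambda\gamma/(8K)$. For large Λ, every data state therefore chooses $a_{t+1}$.

Meanwhile, Player 2 chooses $e=Ka_{t+1}+a_{t+2}$, which pays Player 1 the amount $\Lambda a_{t+2}$. For large Λ, Player 1's rewards and initial values are at most $\Lambda K$ in absolute value. Her continuation from $z$ is thus at most $2\nu K^2\cdot\Lambda K/(1-\gamma)=\Lambda/4$ in absolute value. This completes the induction, and no ties occur.

*Blocks.* In a block, the differences between data states follow the periodic trajectory, on which $u=0$. If $g(y^v)\ge0$, then $\pi^{v+1}$ switches $g$ on, because $u^v>0$. Within the block, switching it off gains $-\kappa g(\hat y^v)$. This gain is at most ε. ∎

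### E.2 The Clock

The clock is a contracted rotation (see Laurent & Nogueira, 2018). Let $\phi=(\sqrt5-1)/2$ and $w_t=\lfloor t\phi\rfloor-\lfloor(t-1)\phi\rfloor\in\{0,1\}$ for $t\in\mathbf Z$. Player 1's entry χ of the clock register starts at $\sum_{j\ge0}\lambda^jw_{-j}$. Step $t$ performs $\chi\leftarrow\lambda\chi+w_t$. The tests are $\pm(\chi-\tau)$, where

$$\tau=(1-\lambda)\sum_{j\ge1}\lambda^{j-1}f_j,\qquad f_j=\lfloor(j+1)\phi\rfloor.$$

**Lemma 2** *If the machine contains this clock, every block of length $k$ has error at least $\kappa(1-\lambda)\lambda^{8k}$.*

**Proof:** At time $v$, let $s_j=w_{v-j+1}+\dots+w_v$. Then

$$\chi^v=(1-\lambda)\sum_{j\ge1}\lambda^{j-1}s_j,\qquad s_j+w_{v+1}\in\{f_j,f_j+1\}.$$

Hence $w_{v+1}=1$ implies $\chi^v\le\tau$, and $w_{v+1}=0$ implies $\chi^v\ge\tau$.

Let $\hat w$ be the periodic extension of the block's $k$ symbols, and let ψ be their mean. The formula for $\chi^v$ also holds for $\hat\chi^v$, with the corresponding sums $\hat s_j$.

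Since $|\psi^2+\psi-1|\ge k^{-2}$, we have $|\psi-\phi|\ge1/(3k^2)$. The convergents of ϕ alternate around it, and their denominators are Fibonacci numbers. Two consecutive ones have denominators in $[2k,8k]$, and both are within $1/(4k^2)$ of ϕ. So some fraction with denominator $j_0+1\in[2,8k]$ lies strictly between ϕ and ψ.

Suppose $\psi>\phi$. Choose $v+1$ in the block to maximize the partial sums of $\hat w-\psi$, which are periodic. Every $j+1$ symbols ending at $v+1$ then sum to at least $(j+1)\psi$. Thus $w_{v+1}=1$ and

$$\hat s_j\ge\lceil(j+1)\psi\rceil-1\ge f_j,$$

with $\hat s_{j_0}\ge f_{j_0}+1$. It follows that $\chi^v\le\tau$ but $\hat\chi^v\ge\tau+(1-\lambda)\lambda^{8k}$.

If $\psi<\phi$, minimize instead. Then $w_{v+1}=0$ and $\hat s_j\le\lfloor(j+1)\psi\rfloor\le f_j$, with $\hat s_{j_0}\le f_{j_0}-1$. So $\chi^v\ge\tau$ but $\hat\chi^v\le\tau-(1-\lambda)\lambda^{8k}$. In both cases Lemma 1 gives the claim. ∎

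### E.3 The Queue

Set $m=|S|-n-7\ge3$, $M=m-1$, and $D=nM$, so that $D'<D$. Besides the clock, the machine has a scratch register $h$ and queue registers $y_1,\dots,y_m$. Lemma 1 then gives exactly $|S|$ states. We add the tests $\pm(h_i-y_{m,i})$ for each player $i$.

Choose an integer $b\ge4m$ with

$$\frac1D+\frac{32(m+2)}b\le\frac1{D'},\tag{4}$$

and let $B=\lambda^{-b}$. Each instruction updates the clock and performs one of two operations.

- A *digit step* sets $h\leftarrow\delta/B$ or $h\leftarrow(h+\delta)/B$, where $\delta\in\{0,\dots,B-1\}^n$. It multiplies every queue register by λ.
- A *shift* sets $y_1\leftarrow\lambda h$, $y_j\leftarrow\lambda y_{j-1}$ for $j>1$, and $h\leftarrow0$.

In $\ell$ digit steps we can load into $h$ any vector in $[0,1)^n$ whose entries are multiples of $B^{-\ell}$. Loading erases the previous contents of $h$.

**The data.** Index the $D$ numbers of Fact 2 as $\theta_{i,r}$, for $i\in N$ and $0\le r<M$. For $q\ge1$ and $r=q\bmod M$, define

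$$Z^*_{q,i}=\frac12+\frac{2r+(q\theta_{i,r}\bmod1)}{4M}.$$

With $c_1=c_0/(4M)$, for all $m<q<q'$,

$$\max_{1\le j\le M}\|Z^*_{q-j}-Z^*_{q'-j}\|\ge c_1(q')^{-1/D}.\tag{5}$$

Indeed, if $q\not\equiv q'\pmod M$, the terms $2r$ separate the vectors by at least $1/(4M)$. Otherwise, apply Fact 2 to $q'-q$.

Put $C=4mB/c_1$, and let $\ell_q$ be the least integer with $B^{\ell_q}\ge Cq$. Round the entries of $Z_q^*$ down to multiples of $B^{-\ell_q}$ to obtain $Z_q\in[\frac12,1)^n$.

**The program.** Round $q$ has three parts and lasts $3\ell_q+1\le4\ell_q$ steps.

1. In $2\ell_q$ digit steps, load into $h$ the value that $y_m$ will have at the end of those steps. Call this moment the *checkpoint*.
2. In $\ell_q$ digit steps, load $Z_q$.
3. Shift.

Rounds $1,\dots,m$, started with $h$ and the queue at zero, serve only to define their initial contents. The program begins with round $m+1$. Say that time $t$ lies in round $q$ if instruction $t+1$ belongs to it. At such a time,

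$$y_j^t=\lambda^{\alpha_j}Z_{q-j},\qquad 1\le\alpha_j\le4m\ell_q,\qquad\alpha_2-\alpha_1=3\ell_{q-1}+1.\tag{6}$$

Since $b\ge4m$, the entries of $y_m$ are multiples of $B^{-2\ell_q}$, so part 1 is possible.

**Proof (of Theorem 6):** Consider a block $(t,k)$ with $t+k\le T$ and error at most ε. Put $T'=T+m+1$, $\ell=\ell_{T'}$, and $H=4(m+2)\ell$. All rounds involved have index at most $T'$.

If $k<H$, Lemma 2 gives $\epsilon\ge\kappa(1-\lambda)\lambda^{8H}$.

Suppose $k\ge H$, so the block contains at least $m+1$ complete rounds. Let $t$ and $t+k$ lie in rounds $q<q'$. We claim that for some $j\le M$,

$$\|y_j^{t+k}-y_j^t\|\ge\tfrac12c_1\lambda^H(T')^{-1/D}.\tag{7}$$

If the exponents in (6) differ at the two times for some $j\le M$, that difference is at least $\lambda^H(\frac12-\lambda)\ge\lambda^H/4$, which suffices.

Otherwise, (6) gives $\ell_{q-1}=\ell_{q'-1}$, and hence $q'\le Bq$. Rounding then changes each vector in (5) by at most $m/(Cq)\le c_1/(4q')$. So (7) follows from (5).

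Any $m$ complete rounds overwrite the queue. The periodic trajectory therefore satisfies

$$\hat y_j^t=\hat y_j^{t+k}=y_j^{t+k}.$$

Thus (7) bounds the discrepancy between $\hat y$ and $y$ in register $j$ at time $t$. This discrepancy moves along the queue, shrinking by a factor λ per step. It is in register $m$ at the checkpoint $v$ of round $q+m-j$. That round lies entirely in the block, and $v-t\le H$.

At this checkpoint, $\hat h^v=h^v=y_m^v$. All the tests $\pm(h_i-y_{m,i})$ vanish at $y^v$, so Lemma 1 gives

$$\epsilon\ge\kappa\|\hat y_m^v-y_m^v\|\ge\tfrac12\kappa c_1\lambda^{2H}(T')^{-1/D}.$$

In both cases, $\epsilon\ge c_2\lambda^{8H}(T')^{-1/D}$ for a constant $c_2>0$. Finally,

$$\lambda^{8H}=(B^\ell)^{-32(m+2)/b},\qquad B^\ell\le BCT'.$$

By (4), $\epsilon\ge c_3T^{-1/D'}$ for a constant $c_3>0$, which proves the theorem. ∎

## F Proof of Theorem 7

States will act as Boolean gates, as in the reductions of Daskalakis et al. (2023) and Jin et al. (2023).

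**A counter.** Consider bits $p_1,\dots,p_m,c_1,\dots,c_m$, with $c_0=1$ fixed. Define a map $\Phi$ by

$$p_j'=p_j\oplus c_{j-1},\qquad c_j'=p_j\wedge c_{j-1}.$$

Then $p_j+c_{j-1}=p_j'+2c_j'$. Summing over $k$ steps that return to their starting point gives $\sum c_{j-1}=2\sum c_j$ for every $j$. Hence $2^m$ divides $k$.

Each output of Φ depends on at most two bits. So Φ is computed by a layered circuit with $O(m)$ gates and constant even depth Δ, using gates $u\wedge\neg v$ and $\neg(u\wedge\neg v)$. Every layer includes both constants, obtained by taking $u=v$. Identify the output layer with the input layer.

**The game.** Let $\ell$ be the least integer with $\beta=\gamma^\ell\le1/10$. Each gate is a state, and the two players control alternate layers. At a gate with inputs $u,v$, the controller has two actions.

- Action 1 pays her 0 and leads to $u$.
- Action 0 pays her $\beta/2$ and leads to $v$.

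Each move takes $\ell$ steps, passing through states with no choices or rewards. The gate's *output* is the chosen action, negated for the second gate type. The other player receives this output as a reward. The game has $O(m\ell)$ states.

Suppose all later play is deterministic. The controller's value at an input gate is then its output plus a number in $[0,\beta/(1-\beta)]\subseteq[0,1/9]$. This also holds over a finite horizon, if a gate beyond the horizon is assigned output 0. Her advantage for action 1 is

$$\beta\left(V(u)-V(v)-\tfrac12\right),$$

where $V$ is her value $\ell$ steps later. She therefore prefers the action $u\wedge\neg v$ by more than $\beta/3$.

Changing rewards by at most $\eta=(1-\gamma)\beta/24$ changes this margin by at most $\beta/12$. It remains above $\beta/4$. By induction on the iteration, the run is unique and deterministic.

Set $\epsilon=\beta/5$. In a deterministic cyclic policy of error at most ε, every gate computes its function of the outputs $\ell$ stages later. The counter bits $z(t)$ at stage $t$ thus satisfy $z(t)=\Phi(z(t+\Delta\ell))$. If the policy has length $k$, then $z(t)=\Phi^k(z(t))$, so $2^m$ divides $k$. ∎
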